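# Policy gradient learning for linear quadratic mean-field control with additive and multiplicative common noise: effective dimension and minimax exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of exploratory linear quadratic (LQ) mean-field control (MFC) from the scalar costs of a population simulator. Frikha, Pham and Song proved that a policy gradient (PG) method has polynomial sample complexity when the noise is additive and non-degenerate and a stabilizing policy is given. We remove these three hypotheses, together with all explicit dependence on the state dimension. Up to logarithms, an $\varepsilon$-optimal policy is found from $d_\varepsilon^2\,\varepsilon^{-1-O(1/\log(1+1/\chi))}$ simulated transitions. Here $d_\varepsilon$ is an effective dimension of the noise and $\chi$ measures its multiplicative part. For additive noise the bound is $d_\varepsilon^2/\varepsilon$, which we prove minimax optimal up to logarithms at every effective dimension. For strong multiplicative noise we prove that the optimal exponent of $1/\varepsilon$ is of order $\chi$, whatever the population size.

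**Key words:** mean-field control; policy gradient; common noise; multiplicative noise; effective dimension; minimax sample complexity.

## 1 Introduction

In mean-field control, a planner chooses one feedback rule for a large population of cooperating agents. When the dynamics are unknown, PG methods improve this rule from simulated costs. The LQ model is the basic case in which the price of doing so can be determined.

Frikha, Pham and Song [9] treat the discounted, entropy-regularized LQ problem in continuous time with common noise. Their main result, [9, Theorem 4.1], gives linear convergence of a zeroth-order PG method, with sample sizes that are unspecified polynomials. Its scope is limited in four ways.

1. The noise is additive. The model with multiplicative noise is solved in [9, Appendix A], without a learning guarantee.
2. Two second-moment matrices $M$ and $\hat M$ must be positive definite. In dimension $d$ this requires at least $d-1$ common Brownian motions.
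3. The initial policy must be stabilizing.
4. The bounds depend on $d$ and on the smallest eigenvalues of $M$ and $\hat M$.

**Our main contributions.** We keep the policy class and the scalar feedback of [9], and change the algorithm.

- Theorem 4.1 lifts all four limitations. It holds at any confidence level and counts every transition of every simulated agent. In the model of [9], the count is $\tilde O(d_\varepsilon^2/\varepsilon)$, where $d_\varepsilon\le\min\{d,O(1/\varepsilon)\}$. With multiplicative noise, whose costs can be heavy-tailed, it remains polynomial in $1/\varepsilon$ uniformly in $d$.
- Theorem 4.2 gives two lower bounds. The rate $d_\varepsilon^2/\varepsilon$ is optimal for additive noise. With multiplicative common noise, no universal exponent of $1/\varepsilon$ is possible, and ours is optimal up to a constant factor.

**Related works.** Earlier PG results for LQ MFC are [4] in discrete time and [26] in continuous time with exact gradients. See [3] for a recent account, and [2, 15] for gradient formulas beyond the LQ case.

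For the single-agent regulator, [8] proved global convergence, and [14] obtained $\tilde O(\varepsilon^{-2})$ one-point and $\tilde O(\varepsilon^{-1})$ two-point evaluations. Further two-point results are [13, 16]. Two-point feedback replays the same noise under two policies, which we do not allow. The rate $\tilde O(\varepsilon^{-1})$ is reached in [11, 17] by using states and actions. Multiplicative noise is considered in [10]. All these bounds depend on the state dimension.

The closest dimension-free result is that of Perdomo, Simchowitz, Agarwal and Bartlett [19]. They bound the regret of certainty equivalence under additive noise in terms of the noise spectrum. They observe the states, and need a warm start or an alignment condition. The idea that action noise makes the state covariances of different policies comparable is theirs.

We also borrow:

- discount annealing [20] (see [24] for a subspace version);
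- ridge approximation by random features [22];
- Legendre kernels for estimating derivatives [1, 21];
- sampling adapted to an estimated Hessian [28];
- Richardson extrapolation.

Effective dimensions and sketches appear in zeroth-order optimization in [27, 29]. The order $d^2/\varepsilon$ is known for generic noisy quadratics [23], but that lower bound does not apply to the simulator considered here.

**Outline.** Section 2 states the problem. Section 3 describes the cost on a random subspace of gains. Section 4 contains the algorithm and the main theorems, and Section 5 gives examples. Proofs are in the appendices.

**Notations.** We write $A:A'=\operatorname{tr}(A^\top A')$, $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean or Frobenius norm. Symmetric matrices carry the usual order $\le$. A linear map on matrices is *positive* if it preserves nonnegativity, and $^*$ denotes its adjoint. The letters $c,C$ denote positive universal constants. For $A\ge0$ with eigenvalues $\mu_i$, set
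$$\mathcal N(A,\varepsilon)=\sum_i\min\{1,\mu_i/\varepsilon\}.$$

## 2 Problem formulation

### 2.1 Setup and preliminaries

Let $\mathbb E_0$ be the conditional expectation given the common noise. For the state $X_t\in\mathbb R^d$, put $Z_t=\mathbb E_0[X_t]$ and $Y_t=X_t-Z_t$. Under a randomized control $\pi_t$ on $\mathbb R^m$ with density $p_t$,
$$
\begin{aligned}
dX_t={}&\Big(BY_t+\hat BZ_t+D\!\int a\,\pi_t(da)\Big)dt+\gamma\,dW_t+\gamma_0\,dW^0_t\\
&+\sum_i(F_iY_t+\hat F_iZ_t)\,d\tilde W^i_t+\sum_i(F_{0,i}Y_t+\hat F_{0,i}Z_t)\,d\tilde W^{0,i}_t .
\end{aligned}\tag{2.1}
$$
The sums are finite. The Brownian motions and $X_0$ are independent, and $W^0,\tilde W^{0,i}$ form the common noise. The cost is
$$
J=\mathbb E\int_0^\infty e^{-\beta t}\Big(Y_t^\top QY_t+Z_t^\top\hat QZ_t+\int\big(a^\top Ra+\lambda\log p_t(a)\big)\pi_t(da)\Big)dt .
$$
The model of [9, Theorem 4.1] is the case in which the second line of (2.1) vanishes. The model of [9, Appendix A] takes the form (2.1) after a constant coordinate, with unit cost, is appended to the state.

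As in [9], $\beta$, $\lambda$ and $R>0$ are known, and the policies are the Gaussian laws with mean $\theta y+\zeta z$ and covariance $\frac\lambda2R^{-1}$. After the change of variable $a\mapsto R^{1/2}a$, we assume $R=I$.

All matrices of doubled size below are block diagonal. Put $\Theta=\operatorname{diag}(\theta,\zeta)$ and
$$
\mathbf A=\operatorname{diag}(B,\hat B)-\tfrac\beta2I,\quad \mathbf D=\operatorname{diag}(D,D),\quad \mathbf Q=\operatorname{diag}(Q,\hat Q),\quad \Xi_\Theta=\mathbf A+\mathbf D\Theta .
$$
Let $\mathbf M=\operatorname{diag}(M,\hat M)$, where
$$M=\operatorname{Var}(X_0)+\gamma\gamma^\top/\beta,\qquad \hat M=\mathbb E[X_0]\mathbb E[X_0]^\top+\gamma_0\gamma_0^\top/\beta .$$
Write $[A]_s=\operatorname{diag}((1-s)A,sA)$. For $V=\operatorname{diag}(V_1,V_2)$, define
$$
\mathcal G_s(V)=\Big[\sum_i\big(F_iV_1F_i^\top+\hat F_iV_2\hat F_i^\top\big)\Big]_s+\sum_i\operatorname{diag}\big(F_{0,i}V_1F_{0,i}^\top,\ \hat F_{0,i}V_2\hat F_{0,i}^\top\big),
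$$
and $\mathcal L_\Theta(V)=\Xi_\Theta V+V\Xi_\Theta^\top+\mathcal G_0(V)$. The semigroup $e^{t\mathcal L_\Theta}$ is positive. We call $\Theta$ *stabilizing* if it tends to zero. Itô's formula gives
$$
J(\Theta)=(\mathbf Q+\Theta^\top\Theta):\Sigma_\Theta+\upsilon,\qquad \Sigma_\Theta=\int_0^\infty e^{t\mathcal L_\Theta}(\mathbf M)\,dt,\qquad \upsilon=-\frac{\lambda m}{2\beta}\log(\pi\lambda).
$$

**Assumption 2.1.** Numbers $\kappa\ge3$ and $\chi\ge0$ are given such that:

1. $m,\|B\|,\|\hat B\|,\|D\|,\|\mathcal G_0^*(I)\|$ and $\operatorname{tr}\mathbf M$ are at most $\kappa$. Moreover $\beta,\lambda\in[\kappa^{-1},\kappa]$ and $\kappa^{-1}I\le\mathbf Q\le\kappa I$.
2. The Riccati equation
$$\mathbf A^\top\mathbf K+\mathbf K\mathbf A+\mathcal G_0^*(\mathbf K)+\mathbf Q-\mathbf K\mathbf D\mathbf D^\top\mathbf K=0$$
has a solution $\mathbf K=\operatorname{diag}(K,\Lambda)$ with $0<\mathbf K\le\kappa I$ and $\mathcal G_0^*(\mathbf K)\le\chi\mathbf Q$.
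3. $\mathbb E[(v\cdot(X_0-\mathbb EX_0))^4]\le\kappa\,(v^\top\operatorname{Var}(X_0)v)^2$ for all $v$.

**Remark 2.1.** The value $\chi=\kappa^3$ is always admissible, and $\chi=0$ corresponds to additive noise. Every model covered by [9, Theorem 4.1] with $\mathbb E|X_0|^4<\infty$ satisfies the assumption for some $\kappa$. The proof in [9] uses a sub-Gaussian $X_0$.

Let $\Theta^\star=-\mathbf D^\top\mathbf K$. With $\Delta=\Theta-\Theta^\star$, completing the square gives
$$
\mathcal L_\Theta^*(\mathbf K)+\mathbf Q+\Theta^\top\Theta=\Delta^\top\Delta. \tag{2.2}
$$
Hence $\Theta^\star$ is stabilizing, and whenever $J(\Theta)<\infty$,
$$
J(\Theta)-J(\Theta^\star)=\operatorname{tr}(\Delta\Sigma_\Theta\Delta^\top). \tag{2.3}
$$
This is the optimal policy of [9, Theorem A.1].

Define the noise matrix and the *effective dimension* by
$$
\Omega=M+\hat M+\sum_i\big(F_iF_i^\top+\hat F_i\hat F_i^\top+F_{0,i}F_{0,i}^\top+\hat F_{0,i}\hat F_{0,i}^\top\big),
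$$
$$
d_\varepsilon=\min\big\{\kappa/\varepsilon,\ \max\{1,\mathcal N(\Omega,\varepsilon)\}\big\}.
$$

### 2.2 Model-free perspective and population simulator

A query consists of a gain $\Theta$, a step $h\le1$, a number of steps $n$ and a number of agents $N$. As in [9, Section 4.2], the simulator runs the Euler scheme of (2.1) with fresh randomness and i.i.d. initial states. It replaces $Z$ by the empirical mean $z_l$, and $Y$ by the deviations $y_l^j$ from that mean. Agent $j$ plays $u_l^j+\sqrt{\lambda/2}\,\xi_l^j$, where $u_l^j=\theta y_l^j+\zeta z_l$ and the $\xi_l^j$ are independent standard Gaussian vectors.

The learner receives only the average realized cost. The term in $|\xi_l^j|^2$ cancels against the log-density, so this number is
$$
\mathcal J_n=h\sum_{l<n}e^{-\beta hl}(c_l+\beta\upsilon),\qquad c_l=\bar c_l+\frac{\sqrt{2\lambda}}N\sum_ju_l^j\cdot\xi_l^j,
$$
where $\bar c_l=z_l^\top\hat Qz_l+\frac1N\sum_j\big((y_l^j)^\top Qy_l^j+|u_l^j|^2\big)$.

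Put $s=1/N$ and $C_l=\operatorname{diag}\big(\frac1N\sum_j\mathbb E[y_l^j(y_l^j)^\top],\ \mathbb E[z_lz_l^\top]\big)$. Since $\sum_jy_l^j=0$, we have $\mathbb Ec_l=\mathbb E\bar c_l=(\mathbf Q+\Theta^\top\Theta):C_l$. The idiosyncratic increments are conditionally independent across agents, so
$$
C_{l+1}=E\,C_lE^\top+h\,\mathcal G_s(C_l)+h\Gamma+\tfrac\lambda2h^2[DD^\top]_s . \tag{2.4}
$$
Here $E=I+h(\Xi_\Theta+\frac\beta2I)$, and
$$\Gamma=[\gamma\gamma^\top]_s+\operatorname{diag}(0,\gamma_0\gamma_0^\top),\qquad C_0=[\operatorname{Var}X_0]_s+\operatorname{diag}(0,\mathbb E[X_0]\mathbb E[X_0]^\top).$$

## 3 Model-based analysis on a random subspace

The gradient domination inequality of [9] needs $\mathbf M>0$. We replace it by a local quadratic approximation, valid along a path of auxiliary problems. The first problem on the path is solved by $\Theta=0$.

### 3.1 Parameters

Fix $\varepsilon,\delta\in(0,1)$ and $\mathfrak d\in[d_\varepsilon,\kappa/\varepsilon]$. The choice $\mathfrak d=\min\{d,\kappa/\varepsilon\}$ is always valid. For universal integers $a_1,a_2,a_3$, set
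$$
L=\Big\lceil a_3\kappa\log\frac2{\varepsilon\delta}\Big\rceil,\qquad \eta_0=L^{-a_2},\qquad k=\lceil\mathfrak d/\eta_0^2\rceil,\qquad p=2mk .
$$
The *nodes* are $s_i=1/N_i$, where $N_i=\lfloor L^{a_1}/i^2\rfloor$ and $1\le i\le L$. The *stages* are $j=0,\dots,\bar\jmath$, with
$$
\bar\jmath=\eta_0^{-2}+\lceil\log_2(1/\varepsilon)\rceil,\qquad q_j=\min\{1,j\eta_0^2\},\qquad \eta_j=\eta_0\,2^{-(j-\eta_0^{-2})^+}.
$$
Thus $\eta_*:=\eta_{\bar\jmath}$ lies in $(\eta_0\varepsilon/2,\eta_0\varepsilon]$.

We choose $a_1$ large first. For numbers or symmetric matrices, $x\lesssim y$ means $x\le L^cy$, where **$c$ may depend on $a_1$ but not on $a_2$ or $a_3$**. We then choose $a_2$ large, so that fixed positive powers of $\eta_0$ absorb these factors. Finally we choose $a_3$ so that
$$
L\ge12\kappa,\qquad 2^{-L}\le\eta_*,\qquad \log(4p)\le L,\qquad 20L(\bar\jmath+1)e^{-L}\le\delta. \tag{3.1}
$$

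Tails are controlled through the numbers
$$
\bar b=1+\frac1{8\chi},\qquad b=\min\{3,\bar b^{1/2}\},\qquad \alpha=\frac{b-1}2\in(0,1],\qquad \varpi=\frac{\log b}{\log\bar b}\le\frac12 .
$$
When $\chi=0$, we take instead $\bar b=b=3$, $\alpha=1$ and $\varpi=0$.

### 3.2 Auxiliary problems

Fix a node $s=1/N$ and $q\in[0,1]$. Let
$$h=\frac s{1-\beta s/2},\qquad n=L^4N,\qquad \varrho=q(1-\beta s/2),\qquad G=qs\mathbf D,\qquad T_\Theta=q(I+s\Xi_\Theta).$$
For $x\ge1$, define the positive maps
$$
\mathcal V=\varrho^2h\,\mathcal G_s,\qquad \mathcal T_{\Theta,x}(V)=T_\Theta VT_\Theta^\top+x\,\mathcal V(V),\qquad \mathcal T_\Theta=\mathcal T_{\Theta,1}.
$$
By (2.4), the matrices $\tilde C_l=\varrho^{2l}C_l$ satisfy
$$
\tilde C_{l+1}=\mathcal T_\Theta(\tilde C_l)+\varrho^{2l}W_1,\qquad W_1=\varrho^2h\Gamma+\tfrac\lambda2q^2s^2[DD^\top]_s . \tag{3.2}
$$
Hence $\sum_l\tilde C_l=\sum_l\mathcal T_\Theta^l(W)$, with $W=C_0+W_1/(1-\varrho^2)$. Since $1/s\lesssim1$, these formulas give
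$$
\operatorname{tr}W\lesssim1,\qquad GG^\top\lesssim W\lesssim\operatorname{diag}(\Omega,\Omega)+\mathbf D\mathbf D^\top. \tag{3.3}
$$
When $q=1$ they also give $W_0:=\mathbf M+\mathbf D\mathbf D^\top\lesssim W$.

**Proposition 3.1 (Auxiliary optimal gains).**

(i) For some $\bar s\ge\kappa^{-c}$, there is a holomorphic map $s\mapsto\Theta_s$ on $\{|s|<\bar s\}$, real for real $s$, with $\|\Theta_s-\Theta^\star\|\le|s|/\bar s$, for which the following holds.

(ii) For every node $s$ and $q\in[0,1]$, there are $P>0$ and $\Theta_{s,q}$, with $\Theta_{s,0}=0$ and $\Theta_{s,1}=\Theta_s$, such that for all $\Theta$,
$$
\mathbf Q+\Theta^\top\Theta+\mathcal T_\Theta^*(P)=P+(\Theta-\Theta_{s,q})^\top\mathsf R\,(\Theta-\Theta_{s,q}),\qquad \mathsf R=I+G^\top PG. \tag{3.4}
$$
Moreover $\|P\|,\|\mathsf R\|,\|\Theta_{s,q}\|\lesssim1$. Write $T,\mathcal T,\mathcal T_x$ for the objects associated with $\Theta=\Theta_{s,q}$, and let $\nu=s/(8\kappa^2)$. Then
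$$
\operatorname{tr}\mathcal T_x^l(V)\lesssim e^{-2\nu l}\operatorname{tr}V\qquad(V\ge0,\ 1\le x\le\bar b). \tag{3.5}
$$

(iii) Let $S=\sum_l\mathcal T^l(W)$. As functions of $q$, the matrices $\Theta_{s,q}$ and $\mathsf R$ are Lipschitz in operator norm, and $S$ is Lipschitz in trace norm, with constants $\lesssim1$.

*Proof.* See Appendix A.

### 3.3 Local quadratic approximation

Draw $\Pi\in\mathbb R^{k\times d}$ with independent centered Gaussian entries of variance $1/k$. For $w=(w^1,w^2)\in(\mathbb R^{m\times k})^2=\mathbb R^p$, set
$$\Theta(w)=\operatorname{diag}(w^1\Pi,w^2\Pi).$$
At a given node and stage $j$, take $q=q_j$ and $\Delta=\Theta(w)-\Theta_{s,q}$. Define
$$
f_j(w)=\sum_{l<n}\varrho^{2l}\,\mathbb Ec_l,\qquad \mathsf e_j(w)^2=\operatorname{tr}(\mathsf R\Delta S\Delta^\top)+\eta_j(1+|w|^2),
$$
where the costs $c_l$ are those of $\Theta(w)$. The function $f_j$ is a polynomial of degree at most $2n$. The function $\mathsf e_j^2$ is quadratic, and we denote its Hessian by $2H_j$.

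**Proposition 3.2 (The random subspace).** There are a deterministic $\mathsf A$ with $1\le\mathsf A\lesssim1$, and an event $\mathcal E_\Pi$ of probability at least $1-\delta/2$, on which, for all nodes and stages,
$$
\min_w\mathsf e_j(w)\le\mathsf A\sqrt{\eta_j},\qquad \eta_jI\le H_j\lesssim I,\qquad \frac{\mathsf e_{j+1}}{\sqrt{\eta_{j+1}}}\le\frac{2\,\mathsf e_j}{\sqrt{\eta_j}} .
$$

**Proposition 3.3 (Expansion and moments).** There is a constant $c_1$, depending only on $a_1$, such that on $\mathcal E_\Pi$ the condition $\mathsf e_j(w)\le L^{-c_1}\eta_j^{\varpi/2}$ implies
$$
\big|f_j(w)+\eta_j(1+|w|^2)-P:W-\mathsf e_j(w)^2\big|\lesssim\mathsf e_j(w)^3, \tag{3.6}
$$
$$
\sum_{l<n}\varrho^{2l}\|c_l\|_{L^{1+\alpha}}\lesssim1. \tag{3.7}
$$

One extrapolation removes both the time-step error and the particle error. Let $\omega_i=\prod_{i'\ne i}s_{i'}/(s_{i'}-s_i)$ be the Lagrange weights at $0$.

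**Proposition 3.4 (Extrapolation).** On $\mathcal E_\Pi$, suppose that at each node $s_i$ a point $w^{(i)}$ satisfies $\mathsf e_{\bar\jmath}(w^{(i)})\le5\mathsf A\sqrt{\eta_*}$. Then $\hat\Theta=\sum_i\omega_i\Theta(w^{(i)})$ is stabilizing and $J(\hat\Theta)-J(\Theta^\star)\le\varepsilon$.

These three propositions are proved in Appendix B.

## 4 Model-free PG algorithm

### 4.1 Gradient and curvature estimation

To sample $f_j(w)$, query the simulator at $\Theta(w)$ once for each length $t=1,\dots,n$. With $r=\varrho^2e^{\beta h}$ and $0^0=1$, form
$$
\mathcal C_t=\frac{\mathcal J_t}h-\beta\upsilon\sum_{l<t}e^{-\beta hl},\qquad \mathcal Y(w)=r^{n-1}\mathcal C_n+(1-r)\sum_{t=1}^{n-1}r^{t-1}\mathcal C_t .
$$
Summation by parts gives $\mathbb E\mathcal Y(w)=f_j(w)$.

Let $\mathsf p_i$ be the Legendre polynomials. For $\ell=1,2$, put
$$\mathsf k_\ell(t)=\sum_{i\le2n}(2i+1)\mathsf p_i^{(\ell)}(0)\,\mathsf p_i(t).$$
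The clipping level and the batch size are
$$
\mathsf B=\big(\eta_0^{-7}\eta_*^{-2\varpi}\sqrt{\mathfrak d/\varepsilon}\big)^{1/\alpha},\qquad \tilde N=\lceil p\,\mathsf B^{1+\alpha}\rceil .
$$

> **Algorithm 1 (Estimation at stage $j$).** The inputs are $w\in\mathbb R^p$ and a $p\times p$ matrix $U>0$.
>
> 1. Independently $\tilde N$ times, draw $t$ uniformly on $[-1,1]$ and $u$ uniformly on the unit sphere of $\mathbb R^p$. Let $\bar{\mathcal Y}$ be $\mathcal Y(w+tUu)$ clipped to $[-\mathsf B,\mathsf B]$.
> 2. Let $\hat g$ be the average of $p\,\bar{\mathcal Y}\,\mathsf k_1(t)\,u$, and $\hat H$ the average of $\frac p2\bar{\mathcal Y}\,\mathsf k_2(t)\big((p+2)uu^\top-I\big)$.
> 3. Return $\tilde g=U^{-1}\hat g+2\eta_jw$ and $\tilde H=U^{-1}\hat HU^{-1}+2\eta_jI$.

### 4.2 Global convergence with the population simulator

> **Algorithm 2 (Preconditioned PG).**
>
> 1. Draw $\Pi$, and put $\rho=\eta_0\eta_*^\varpi$.
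> 2. At each node $s_i$, start from $w_0=0$ and $U_0=\rho I$. For $j=0,\dots,\bar\jmath-1$, run Algorithm 1 at $(w_j,U_j)$ and set
> $$w_{j+1}=w_j-\tilde H^{-1}\tilde g,\qquad U_{j+1}=\rho\,\tilde H^{-1/2}.$$
> If $\tilde H$ is not positive definite, stop and return $0$. Call the last iterate $w^{(i)}$.
> 3. Return $\hat\Theta=\sum_i\omega_i\Theta(w^{(i)})$.

Let $\vartheta(\chi)=1/\log(1+1/\chi)$, with $\vartheta(0)=0$. Note that $\vartheta(\chi)\le1+\chi$.

**Theorem 4.1.** Let Assumption 2.1 hold, let $\varepsilon,\delta\in(0,1)$, and let $\mathfrak d\in[d_\varepsilon,\kappa/\varepsilon]$. With probability at least $1-\delta$, Algorithm 2 returns a stabilizing gain such that
$$J(\hat\Theta)-J(\Theta^\star)\le\varepsilon .$$
It makes at most $L^C$ policy updates and uses populations of at most $L^C$ agents. The total number of simulated agent transitions is at most
$$
L^C\;\frac{\mathfrak d^2}{\varepsilon}\;\Big(\frac L\varepsilon\Big)^{C\vartheta(\chi)},\qquad L=O\Big(\kappa\log\frac2{\varepsilon\delta}\Big),
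$$
where $C$ is universal. For additive noise this is $L^C\mathfrak d^2/\varepsilon$.

The proof is in Appendix C.

### 4.3 Lower bounds

A *learner with budget $\mathcal B$* is any randomized adaptive procedure whose queries contain at most $\mathcal B$ time steps in total, and which then outputs a gain. It may use any gains, any $h\le1$ and any number of agents. Agents are not charged. It *succeeds* on a model if its output is $\varepsilon$-optimal with probability at least $3/4$.

**Theorem 4.2.**

(i) Let $k$ be an integer with $1\le k\le\min\{d-1,\,1/(180\varepsilon)\}$. There is a family of models in dimension $d$, with $\kappa=4$, $\chi=0$ and $d_\varepsilon=k+1$, such that a learner succeeding on all of them has $\mathcal B\ge c\,d_\varepsilon^2/\varepsilon$.

(ii) Let $\chi\ge1$ and $\kappa=15\chi$. For all sufficiently small $\varepsilon$, there are two models satisfying Assumption 2.1, in dimension $O(\chi\log(1/\varepsilon))$, such that a learner succeeding on both has $\mathcal B\ge\varepsilon^{-\chi/200}$. This holds even if it sees the states of all agents.

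The proof is in Appendix D.

**Remark 4.1.** For additive noise and fixed $\kappa\ge4$, the minimax complexity is therefore $d_\varepsilon^2/\varepsilon$ up to logarithms. For $\chi\ge1$ and $\kappa\ge15\chi$, the best exponent of $1/\varepsilon$ valid in all dimensions lies between $c\chi$ and $C\chi$. We do not determine the exact exponent when $\chi>0$. The power of $L$ is large and has not been optimized. Theorem 4.1 concerns Algorithm 2, and makes no claim about the plain iteration of [9].

## 5 Examples

In these examples $\kappa$ is fixed and the noise is additive.

- **Few factors.** If $X_0$ is deterministic and $\operatorname{rank}\gamma+\operatorname{rank}\gamma_0\le r$, then $d_\varepsilon\le r+1$. The complexity is $\tilde O((r+1)^2/\varepsilon)$ in every dimension.
- **Power-law spectrum.** If the $i$-th eigenvalue of $M+\hat M$ is at most $2i^{-a}$ with $a>1$, then $d_\varepsilon=O(\varepsilon^{-1/a})$. The complexity is $\tilde O(\varepsilon^{-1-2/a})$. Theorem 4.2(i) with $k+1=\lfloor(180\varepsilon)^{-1/a}\rfloor$ shows that this exponent is optimal for every $a>1$.
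- **No common noise.** Here $\hat M$ has rank at most one, so [9, Theorem 4.1] does not apply when $d\ge2$. Theorem 4.1 above does.

## Appendix A. Proof of Proposition 3.1

*Step 1: analytic dependence.* Write $\mathcal L=\mathcal L_{\Theta^\star}$ and $\Xi=\Xi_{\Theta^\star}$. By (2.2),
$$\Xi^\top\mathbf K+\mathbf K\Xi\le\mathcal L^*(\mathbf K)\le-I/\kappa.$$
Testing on an eigenvector of $\mathbf K$ gives $\mathbf K\ge\kappa^{-c}I$. The map $-(\mathcal L^*)^{-1}=\int_0^\infty e^{t\mathcal L^*}dt$ is positive and sends $I$ below $\kappa^2I$. Its norm on complex symmetric matrices is therefore at most $2\kappa^2$.

For complex $s,\Theta$ and complex symmetric $X$, with transposes taken without conjugation, define
$$
\begin{aligned}
\Psi_1&=\mathbf Q+\Theta^\top\Theta+\Xi_\Theta^\top X+X\Xi_\Theta+s\,\Xi_\Theta^\top X\Xi_\Theta+(1-\beta s/2)\mathcal G_s^*(X),\\
\Psi_2&=\Theta+\mathbf D^\top X(I+s\Xi_\Theta).
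\end{aligned}
$$
The polynomial map $\Psi=(\Psi_1,\Psi_2)$ vanishes at $(s,X,\Theta)=(0,\mathbf K,\Theta^\star)$. Its derivative in $v=(X,\Theta)$ at that point is
$$\mathcal D(X',\Theta')=(\mathcal L^*X',\ \Theta'+\mathbf D^\top X'),$$
so $\|\mathcal D^{-1}\|\le\kappa^c$. In operator norms, the first two derivatives of $\Psi$ are bounded by $\kappa^c$ within distance one of that point.

Consequently, for $|s|<\bar s=\kappa^{-c''}$, the map $v\mapsto v-\mathcal D^{-1}\Psi(s,v)$ is a $\frac12$-contraction of the ball of radius $\kappa^{-c'}$ around $(\mathbf K,\Theta^\star)$. Here $c'$, and then $c''$, are large universal constants. The fixed point $(X_s,\Theta_s)$ is a uniform limit of polynomials in $s$ with real coefficients. Schwarz's lemma gives (i).

For real $s$ we also have $\mathbf K/2\le X_s\le2\mathbf K$. We take $a_1$ so large that all nodes satisfy $s\le\bar s/2$ and $s\Lambda\le K$.

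*Step 2: existence.* For $P\ge0$, the left side of (3.4) is minimized in the matrix order at
$$\Theta=-q\,\mathsf R^{-1}G^\top P(I+s\mathbf A). \tag{A.1}$$
The minimum defines a map of $P$ that is nondecreasing in $P$ and in $q$. Identity (3.4) says that $P$ is a fixed point and that $\Theta_{s,q}$ is the minimizer.

For $q=1$, the equation $\Psi=0$ shows that $(X_s/s,\Theta_s)$ is such a pair. For $q<1$, the iterates started from $0$ increase and stay below $X_s/s$, so they converge to a fixed point. In all cases $\mathbf Q\le P\le2\mathbf K/s$, which gives the norm bounds.

*Step 3: decay.* Since $(1-s)K+s\Lambda\le2K$,
$$\mathcal V^*(P)\le2\mathcal G_s^*(\mathbf K)\le4\mathcal G_0^*(\mathbf K)\le4\chi\mathbf Q.$$
For $1\le x\le\bar b$, (3.4) then gives $\mathcal T_x^*(P)\le P-\mathbf Q/2\le(1-2\nu)P$. This implies (3.5).

*Step 4: dependence on $q$.* Apply (3.4) at $q'$ and at $q$, both with $\Theta=\Theta_{s,q}$. For fixed $\Theta$, the map $\mathcal T_\Theta$ is proportional to $q^2$. Subtracting gives
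$$P_{q'}-P_q\le\mathcal T^*(P_{q'}-P_q)+L^c|q-q'|\,I,$$
where $\mathcal T$ is taken at $q$. Iterate this inequality using (3.5), and then exchange $q$ and $q'$. We get $\|P_q-P_{q'}\|\lesssim|q-q'|$. The bounds for $\mathsf R$ and $\Theta_{s,q}$ follow from (A.1).

Finally, with primes denoting values at $q'$,
$$S-S'=(\mathrm{Id}-\mathcal T)^{-1}\big(W-W'+(\mathcal T-\mathcal T')S'\big).$$
The argument on the right has trace norm $\lesssim|q-q'|$. Applying (3.5) to its positive and negative parts proves (iii). ∎

## Appendix B. Proofs of the results on the random subspace

### B.1 Proof of Proposition 3.2

We use the following consequence of [12, Corollary 2]. Let $\hat\Sigma$ be the empirical covariance of $k$ independent centered Gaussian vectors with covariance $\Sigma\le I$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\le C(\sqrt x+x),\qquad x=(\operatorname{tr}\Sigma+t)/k. \tag{B.1}$$

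*Step 1: effective dimension of $S$.* We claim that $\mathcal N(S,\eta_*)\lesssim\mathfrak d/\eta_0$. If $\mathfrak d=\kappa/\varepsilon$, this follows from $\operatorname{tr}S\lesssim1$.

Otherwise $\mathfrak d\ge\mathcal N(\Omega,\varepsilon)$. Then $\Omega$ is the sum of a nonnegative matrix of rank at most $\mathfrak d$ and a nonnegative matrix of trace at most $\varepsilon\mathfrak d$. We have
$$S=\sum_{l<n}T^l\big(W+\mathcal V(S)\big)(T^l)^\top+T^nS(T^n)^\top .$$
By (3.3) and $\|S\|\lesssim1$, we have $W+\mathcal V(S)\lesssim\operatorname{diag}(\Omega,\Omega)+\mathbf D\mathbf D^\top$. By (3.5), the last term of the display has trace $\lesssim\varepsilon$.

Thus $S\le S_a+S_b$, with $S_a,S_b\ge0$, $\operatorname{rank}S_a\lesssim\mathfrak d$ and $\operatorname{tr}S_b\lesssim\varepsilon\mathfrak d$. Weyl's inequality gives $\mathcal N(S,\eta_*)\le\operatorname{rank}S_a+\operatorname{tr}S_b/\eta_*$, which proves the claim.

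*Step 2: approximation.* Let $S_1$ be either block of $S$, and $\theta_1$ the corresponding block of $\Theta_{s,q}$. Apply (B.1) with $\Sigma=S_1(S_1+\eta_*I)^{-1}$, $\hat\Sigma=\Sigma^{1/2}\Pi^\top\Pi\Sigma^{1/2}$ and $t=L$. Step 1 gives $x\lesssim\eta_0$, so the deviation is at most $1/2$ with probability at least $1-e^{-L}$. On that event, for all $\eta\ge\eta_*$,
$$V_\eta:=S_1^{1/2}\Pi^\top\Pi S_1^{1/2}+\eta I\ge\tfrac12(S_1+\eta I).$$
The formula for the minimum in ridge regression gives
$$
\min_{w^1}\Big\{|(w^1\Pi-\theta_1)S_1^{1/2}|^2+\eta|w^1|^2\Big\}=\eta\operatorname{tr}\big(\theta_1S_1^{1/2}V_\eta^{-1}S_1^{1/2}\theta_1^\top\big)\le2\eta|\theta_1|^2\lesssim\eta .
$$
This proves the first assertion.

*Step 3: traces.* For a deterministic nonzero $V=\operatorname{diag}(V_1,V_2)\ge0$, the ratio $\operatorname{tr}(\Pi(V_1+V_2)\Pi^\top)/\operatorname{tr}V$ is a convex combination of squared standard Gaussians. By Jensen's inequality, its exponential moment of order $1/4$ is at most $\sqrt2$. It is therefore at most $5L$ with probability at least $1-e^{-L}$. In that case, for all $w$ and all $\Theta'$ with $\|\Theta'\|\lesssim1$,
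$$
\operatorname{tr}\big((\Theta(w)-\Theta')V(\Theta(w)-\Theta')^\top\big)\lesssim(1+|w|^2)\operatorname{tr}V. \tag{B.2}
$$

Define $\mathcal E_\Pi$ by requiring, at all nodes and stages, the events of Step 2 and this trace bound for:

- $V=\sum_le^{\nu l}\mathcal T_{\bar b}^l(W)$, which dominates $S$ and has trace $\lesssim1$;
- $V$ equal to the matrix absolute value of the difference of $S$ at two consecutive stages;
- $V=\Sigma^{\rm tail}$, the deterministic matrix defined in Section B.3.

By (3.1), $\mathbb P(\mathcal E_\Pi)\ge1-\delta/2$. The first choice of $V$ gives $H_j\lesssim I$. The bound $H_j\ge\eta_jI$ is immediate.

While $q$ increases, Proposition 3.1(iii) and (B.2) give
$$\mathsf e_{j+1}^2\le\mathsf e_j^2+L^c\eta_0^2(1+|w|^2)\le(1+L^c\eta_0)\,\mathsf e_j^2\le4\mathsf e_j^2 .$$
Afterwards $\eta_{j+1}=\eta_j/2$ and $\mathsf e_{j+1}\le\mathsf e_j$. This proves the last assertion. ∎

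### B.2 Proof of Proposition 3.3

We drop the index $j$, and write $\Theta=\Theta(w)$, $\mathsf e=\mathsf e(w)$ and $\mu=\nu/(4L)$. The norm of $\Theta$ may grow with $d$, and it is never used.

*Step 1: interpolation.* Let $a_l(x)=\operatorname{tr}(\Delta\mathcal T_x^l(W)\Delta^\top)$. The definition of $\mathsf e$ and (B.2) give
$$a_l(1)\le\mathsf e^2,\qquad a_l(1)\le a_l(\bar b)\lesssim\mathsf e^2\eta^{-1}e^{-\nu l}.$$
Take the geometric mean of these bounds with weights $1-1/L$ and $1/L$. Since $\eta^{-1/L}\le2$, we get the first estimate in
$$
a_l(1)\lesssim\mathsf e^2e^{-4\mu l},\qquad a_l(b)\lesssim\mathsf e^2\eta^{-\varpi}e^{-4\mu l}. \tag{B.3}
$$
For the second, note that $a_l$ is a polynomial with nonnegative coefficients, constant when $\chi=0$. Hölder's inequality therefore gives $a_l(b)\le a_l(1)^{1-\varpi}a_l(\bar b)^\varpi$.

*Step 2: decay under $\Theta$.* We have $T_\Theta=T+G\Delta$. For $V\ge0$ and $0<t\le1$, Young's inequality gives
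$$
\pm\big(\mathcal T_{\Theta,x}(V)-\mathcal T_x(V)\big)\le t\,\mathcal T_x(V)+\frac2t\operatorname{tr}(\Delta V\Delta^\top)\,GG^\top. \tag{B.4}
$$
Let $S^+=\sum_l(1+\mu)^{2l}\mathcal T_b^l(W)$. By (3.5) and (B.3), $\operatorname{tr}S^+\lesssim1$ and $\operatorname{tr}(\Delta S^+\Delta^\top)\lesssim\mathsf e^2\eta^{-\varpi}$. Use (B.4) with $t=\mu$, and recall that $GG^\top\lesssim W$. For $c_1$ large,
$$(1+\mu)\mathcal T_{\Theta,b}(S^+)\le S^+-W+L^c\mathsf e^2\eta^{-\varpi}W\le S^+ .$$
Therefore
$$
\mathcal T_\Theta^l(S^+)\le\mathcal T_{\Theta,b}^l(S^+)\le(1+\mu)^{-l}S^+,\qquad (\mathbf Q+\Theta^\top\Theta):S^+\lesssim1. \tag{B.5}
$$

Let $\mathbb E^{(b)}$ refer to the simulator in which all Brownian increments and action noises are multiplied by $\sqrt b$. Its moments obey (3.2) with $\mathcal T_{\Theta,b}$ and $bW_1$. Since $C_0,W_1\le S^+$ and $\varrho^2\le e^{-2\mu}$, (B.5) gives
$$
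\varrho^{2l}\,\mathbb E\bar c_l\le\varrho^{2l}\,\mathbb E^{(b)}\bar c_l\lesssim(1+\mu)^{-l}. \tag{B.6}
$$

*Step 3: expansion.* Let $\tilde S=\sum_l\mathcal T_\Theta^l(W)$. Pairing (3.4) with $\tilde S$ gives
$$\sum_{l\ge0}\varrho^{2l}\mathbb Ec_l=P:W+\operatorname{tr}(\mathsf R\Delta\tilde S\Delta^\top).$$
By (B.6) and (3.1), the terms with $l\ge n$ contribute $\lesssim(1+\mu)^{-n}\le e^{-2L}\le\eta^2\le\mathsf e^3$.

It remains to replace $\tilde S$ by $S$. We may assume $\mathsf e\le\mu$. Put $S_\pm=\sum_l(1\pm\mathsf e)^l\mathcal T^l(W)\le S^+$. By (B.3), and (B.4) with $t=\mathsf e$,
$$(\mathrm{Id}-\mathcal T_\Theta)S_+\ge(1-L^c\mathsf e)W,\qquad(\mathrm{Id}-\mathcal T_\Theta)S_-\le(1+L^c\mathsf e)W .$$
Apply $\mathcal T_\Theta^l$ and sum over $l$, which (B.5) permits. This yields
$$\frac{S_-}{1+L^c\mathsf e}\le\tilde S\le\frac{S_+}{1-L^c\mathsf e}.$$
Since $|(1\pm\mathsf e)^l-1|\le\mathsf e\,l\,e^{\mu l}$, (B.3) gives $|\operatorname{tr}(\mathsf R\Delta(S_\pm-S)\Delta^\top)|\lesssim\mathsf e^3$. This proves (3.6).

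*Step 4: moments.* We use Gaussian hypercontractivity [18] in the following form. If $\phi$ is a multilinear polynomial, $g$ is a standard Gaussian vector and $b\ge1$, then
$$\|\phi(g)\|_{L^{1+b}}\le\|\phi(\sqrt b\,g)\|_{L^2}.$$

Given the initial states, every linear function of the simulated states is multilinear in the Gaussian inputs, because each monomial contains at most one input from each time step. The cost $\bar c_l$ is a sum of squares of such functions, and $1+b=2(1+\alpha)$. By Minkowski's inequality, the conditional $L^{1+\alpha}$ norm of $\bar c_l$ is at most $\mathbb E^{(b)}[\bar c_l\mid\text{initial states}]$.

This conditional expectation is a sum of squares of affine functions $\psi$ of the initial states. Independence and Assumption 2.1(3) give $\|\psi\|_{L^4}^2\le2\sqrt\kappa\,\|\psi\|_{L^2}^2$. Hence
$$\|\bar c_l\|_{L^{1+\alpha}}\le2\sqrt\kappa\;\mathbb E^{(b)}\bar c_l.$$
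Finally, $|c_l|\le2\bar c_l+\frac\lambda{2N}\sum_j|\xi_l^j|^2$. Together with (B.6), this proves (3.7). ∎

### B.3 Proof of Proposition 3.4

*Step 1: a series for the limiting covariance.* Keep $\mathcal L$ and $\Xi$ from Appendix A, and put $\mathcal P=\mathrm{Id}+\mathcal G_0$. The map
$$\mathcal R=(\mathcal P-\mathcal L)^{-1}:\ V\mapsto\int_0^\infty e^{-t}e^{t\Xi}Ve^{t\Xi^\top}dt$$
is positive. Let $V_l=(\mathcal R\mathcal P)^l\mathcal R(W_0)$. Pairing $(\mathcal P-\mathcal L)V_{l+1}=\mathcal PV_l$ with $\mathbf K$, and using (2.2), gives
$$(\mathcal P^*\mathbf K+\mathbf Q):V_{l+1}\le\mathcal P^*\mathbf K:V_l .$$
Likewise $(\mathcal P^*\mathbf K+\mathbf Q):V_0\le\mathbf K:W_0$. As $\mathcal P^*\mathbf K\le2\kappa^3\mathbf Q$, it follows that $\operatorname{tr}V_l\le\kappa^ce^{-l/(4\kappa^3)}$.

Set $\tau=L^{-4}$ and
$$\Sigma^\pm=\sum_l(1\pm\tau)^lV_l,\qquad \Sigma^{\rm tail}=\sum_{l>1/\tau}(1+\tau)^lV_l.$$
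Then $\operatorname{tr}\Sigma^+\lesssim1$, and
$$
(\mathcal L\pm\tau\mathcal P)\Sigma^\pm=-W_0,\qquad \Sigma^+\le9\Sigma^-+\Sigma^{\rm tail},\qquad \operatorname{tr}\Sigma^{\rm tail}\lesssim e^{-L}\le\eta_* . \tag{B.7}
$$

*Step 2: comparison with a node.* Fix a node $s$, take $q=1$, and let $\bar S=s\sum_l\mathcal T^l(W_0)$. Since $W_0\lesssim W$, we have $\bar S\lesssim S$. By (3.4), $\operatorname{tr}\bar S\le\kappa\,X_s:W_0\le\kappa^c$. With $\Xi_s=\Xi_{\Theta_s}$, the identity $(\mathcal T-\mathrm{Id})\bar S=-sW_0$ reads
$$\Xi_s\bar S+\bar S\Xi_s^\top+s\,\Xi_s\bar S\Xi_s^\top+(1-\beta s/2)\mathcal G_s(\bar S)=-W_0 .$$

Let $\Delta_0=\Theta^\star-\Theta_s$, so that $\|\Delta_0\|\le\kappa^cs$. For $a_1$ large we have $(1-\beta s/2)\mathcal G_s(\bar S)\ge(1-\tau)\mathcal G_0(\bar S)$, and also
$$\mathbf D\Delta_0\bar S+\bar S\Delta_0^\top\mathbf D^\top\le\tau\bar S+\tau^{-1}\mathbf D\Delta_0\bar S\Delta_0^\top\mathbf D^\top\le\tau\bar S+\tfrac12W_0 .$$
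Thus $(\mathcal L-\tau\mathcal P)\bar S\le-W_0/2$. Applying $\mathcal R$ gives
$$\bar S\ge\tfrac12V_0+(1-\tau)\mathcal R\mathcal P\bar S.$$
Iterating, we obtain $\Sigma^-\le2\bar S\lesssim S$.

The hypothesis on $w^{(i)}$ gives $|w^{(i)}|\lesssim1$. By (B.7) and (B.2), the error $\Delta_i=\Theta(w^{(i)})-\Theta_{s_i}$ therefore satisfies
$$\operatorname{tr}(\Delta_i\Sigma^+\Delta_i^\top)\lesssim\eta_*. \tag{B.8}$$

*Step 3: extrapolation.* For nodes exactly proportional to $i^2$, the Lagrange weights are
$$\frac{2(-1)^{i-1}(L!)^2}{(L-i)!\,(L+i)!},$$
which have modulus at most $2$. Rounding $N_i$ changes each of the $L-1$ factors of $\omega_i$ by a relative amount $O(L^{4-a_1})$. So $|\omega_i|\le3$.

The weights reproduce the value at $0$ of every polynomial of degree less than $L$. Since $s_i\le\bar s/2$, Proposition 3.1(i) and Cauchy's estimates give
$$\Big\|\sum_i\omega_i\Theta_{s_i}-\Theta^\star\Big\|\le6L\,2^{-L}.$$
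Combined with (B.8), this shows that $\hat\Delta=\hat\Theta-\Theta^\star$ satisfies $\operatorname{tr}(\hat\Delta\Sigma^+\hat\Delta^\top)\lesssim\eta_*$. By the choice of $a_2$,
$$\operatorname{tr}(\hat\Delta\Sigma^+\hat\Delta^\top)<\tfrac12\min\{\tau,\varepsilon\}. \tag{B.9}$$

*Step 4: conclusion.* Young's inequality, (B.7) and (B.9) give
$$\mathcal L_{\hat\Theta}(\Sigma^+)\le\mathcal L(\Sigma^+)+\tau\Sigma^++\tfrac12\mathbf D\mathbf D^\top\le-\tfrac12W_0 .$$
Apply $e^{t\mathcal L_{\hat\Theta}}$ and integrate. We get $\int_0^\infty e^{t\mathcal L_{\hat\Theta}}(W_0)\,dt\le2\Sigma^+$. In particular $\Sigma_{\hat\Theta}\le2\Sigma^+$, and (2.3) bounds the excess cost by $\varepsilon$.

The strict inequality (B.9) persists if $W_0$ is replaced by $W_0+\iota I$ in the definition of $\Sigma^+$, for $\iota>0$ small enough. The same argument then shows that $\int_0^\infty e^{t\mathcal L_{\hat\Theta}}(I)\,dt$ is finite. Hence $\hat\Theta$ is stabilizing. ∎

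## Appendix C. Proof of Theorem 4.1

### C.1 Strategy of proof

Fix $\Pi$ in $\mathcal E_\Pi$ and fix a node. We prove by induction that
$$
\mathsf e_j(w_j)\le5\mathsf A\sqrt{\eta_j},\qquad \eta_0^4\,\eta_*^{2\varpi}I\le U_jH_jU_j\le\eta_0^{1/2}\eta_*^{2\varpi}I . \tag{C.1}
$$
At $j=0$ we have $\mathsf e_0(0)=\sqrt{\eta_0}$, because $\Theta_{s,0}=0$. The second condition follows from $\eta_0I\le H_0\lesssim I$. At $j=\bar\jmath$, (C.1) gives the hypothesis of Proposition 3.4.

### C.2 Error analysis of the estimators

**Lemma C.1.** Condition on the past and assume (C.1). With probability at least $1-2e^{-L}$,
$$|\hat g-U_j\nabla f_j(w_j)|\lesssim\sqrt p\,\mathsf B^{-\alpha},\qquad\|\hat H-U_j\nabla^2f_j(w_j)U_j\|\lesssim p\,\mathsf B^{-\alpha}.$$

*Proof.* The function $\mathsf e_j$ is $1$-Lipschitz for the norm $|H_j^{1/2}\cdot|$. At every query point, therefore,
$$\mathsf e_j\le5\mathsf A\sqrt{\eta_j}+\eta_0^{1/4}\eta_*^\varpi\le L^{-c_1}\eta_j^{\varpi/2},$$
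and (3.7) applies. Also $r\le e^{\beta h}(1+\beta h/2)^{-2}\le e^{\beta^2h^2/4}$, so $r^n\le2$ for $a_1$ large. The triangle inequality gives $\|\mathcal Y\|_{L^{1+\alpha}}\lesssim1$, uniformly in $(t,u)$. Hence
$$\mathbb E\big[|\mathcal Y-\bar{\mathcal Y}|\,\big|\,t,u\big]\lesssim\mathsf B^{-\alpha},\qquad \mathbb E\big[\bar{\mathcal Y}^2\,\big|\,t,u\big]\lesssim\mathsf B^{1-\alpha}.$$

*Bias.* By orthogonality, $\mathbb E[\mathsf k_\ell(t)\psi(t)]=\psi^{(\ell)}(0)$ for every polynomial $\psi$ of degree at most $2n$. Also $|\mathsf k_\ell|\lesssim1$. For symmetric $V$,
$$\mathbb E[uu^\top]=\frac Ip,\qquad \mathbb E[(u^\top Vu)uu^\top]=\frac{2V+(\operatorname{tr}V)I}{p(p+2)}.$$
So both estimators would be unbiased without clipping. Testing against unit vectors, the bias due to clipping is $\lesssim\sqrt p\,\mathsf B^{-\alpha}$ for $\hat g$ and $\lesssim p\,\mathsf B^{-\alpha}$ for $\hat H$.

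*Fluctuations.* We use the matrix Bernstein inequality [25, Theorem 1.6]. Let $V_i$ be i.i.d. matrices with at most $p$ rows and columns. Suppose that $\|V_i\|\le A$, and that $\|\mathbb EV_iV_i^\top\|$ and $\|\mathbb EV_i^\top V_i\|$ are at most $v$. With $x=L+\log(2p)$, their average over $\tilde N$ samples is within $C(\sqrt{vx/\tilde N}+Ax/\tilde N)$ of its mean, with probability at least $1-e^{-L}$.

For $\hat g$ we have $A\lesssim p\mathsf B$ and $v\lesssim p^2\mathsf B^{1-\alpha}$. For $\hat H$ we have $A\lesssim p^2\mathsf B$ and $v\lesssim p^3\mathsf B^{1-\alpha}$, because $\mathbb E[((p+2)uu^\top-I)^2]=(p+3)I$. Since $\tilde N\ge p\mathsf B^{1+\alpha}$ and $x\le2L$, the lemma follows. ∎

### C.3 Analysis of a single step

Assume (C.1) and the conclusion of Lemma C.1. Drop the index $j$, and put $\Phi(w)=f(w)+\eta(1+|w|^2)$ and $\mathsf e=\mathsf e_j(w_j)$.

We have $\|H^{-1/2}U^{-1}\|\le\eta_0^{-2}\eta_*^{-\varpi}$, $p\lesssim\mathfrak d/\eta_0^2$ and $\mathfrak d\varepsilon\le\kappa$. The choice of $\mathsf B$ then gives
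$$
|H^{-1/2}(\tilde g-\nabla\Phi)|\lesssim\eta_0^3\sqrt{\eta_*},\qquad\|H^{-1/2}(\tilde H-\nabla^2\Phi)H^{-1/2}\|\lesssim\eta_0 . \tag{C.2}
$$

The remainder $\Phi-P:W-\mathsf e_j^2$ is a polynomial of degree at most $2n$. On the ball $|H^{1/2}(w-w_j)|\le\mathsf e$ we have $\mathsf e_j\le2\mathsf e$, so (3.6) bounds the remainder there by $L^c\mathsf e^3$.

Markov's inequality states that $\sup_{[-1,1]}|\psi'|\le(\deg\psi)^2\sup_{[-1,1]}|\psi|$ for polynomials $\psi$. Apply it along the diameters of this ball. In the coordinates $H^{1/2}w$, the gradient of the remainder at $w_j$ has norm $\lesssim\mathsf e^2$, and its Hessian has norm $\lesssim\mathsf e$.

Let $w^\circ$ minimize $\mathsf e_j$, and put $v=H^{1/2}(w_j-w^\circ)$, so that $|v|\le\mathsf e$. Since $\mathsf e\lesssim\sqrt{\eta_0}$, the preceding bounds and (C.2) give
$$H^{-1/2}\tilde g=2v+E_1,\qquad H^{-1/2}\tilde HH^{-1/2}=2I+E_2,$$
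with $|E_1|\le\mathsf e/20+\sqrt\eta$ and $\|E_2\|\le1/10$. In particular $\tilde H>0$, and
$$|H^{1/2}(w_{j+1}-w^\circ)|=|(2I+E_2)^{-1}(E_2v-E_1)|\le\mathsf e/10+\sqrt\eta .$$
Thus $\mathsf e_j(w_{j+1})\le\mathsf A\sqrt\eta+\mathsf e/10+\sqrt\eta\le\frac52\mathsf A\sqrt\eta$. Proposition 3.2 now gives the first part of (C.1) at stage $j+1$.

Next, $H_j\le\tilde H\le3H_j$ gives $\frac13\rho^2I\le U_{j+1}H_jU_{j+1}\le\rho^2I$. We also have
$$L^{-c}\eta_0H_j\le H_{j+1}\le L^c\eta_0^{-1}H_j .$$
While $q$ increases, this follows from Proposition 3.2. Afterwards it follows from $H_j/2\le H_{j+1}\le H_j$. The second part of (C.1) follows.

### C.4 Conclusion

By a union bound and (3.1), with probability at least $1-\delta$ the event $\mathcal E_\Pi$ holds and (C.1) holds at all nodes and stages. Proposition 3.4 then gives the accuracy and stability claims.

There are at most $L\bar\jmath\le L^C$ updates. Each uses at most $\tilde Nn^2N\le L^C\tilde N$ transitions. By concavity of the logarithm, $1/\log\bar b\le8\vartheta(\chi)$ when $\chi>0$.

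- If $b=3$, then $\alpha=1$ and $\varpi\le C\vartheta(\chi)$. So $\tilde N\le L^C\mathfrak d^2\varepsilon^{-1}\eta_*^{-4\varpi}$, where $\eta_*^{-1}\le(L/\varepsilon)^C$.
- If $b<3$, then $1\le1/\alpha\le4/\log\bar b\le32\vartheta(\chi)$, and $\tilde N\le(L/\varepsilon)^{C/\alpha}$.

Both cases give the stated bound. ∎

## Appendix D. Proof of Theorem 4.2

Notation is local to this appendix. Coordinates are numbered from $0$. We write $z=(z^0,z')$ and $\zeta=(\zeta_0,\zeta')$, where primes denote coordinates $1,\dots,k$. In both parts $m=\lambda=1$ and $D=e_0$.

### D.1 Additive noise

*Step 1: the models.* Let $\mu=180\varepsilon$, and let $a\in\{\pm k^{-1/2}\}^k$ occupy coordinates $1,\dots,k$. Take $\beta=1$, $X_0=0$, $Q=\hat Q=3I$, and
$$B=-\tfrac12I,\qquad \hat B=B+e_0a^\top,\qquad \gamma=\gamma_0=\operatorname{diag}(1,\sqrt\mu\,I_k,0).$$
Coordinates beyond $k$ stay at zero. Direct substitution gives
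$$K=\operatorname{diag}(1,\tfrac32I),\qquad\Lambda=K+\tfrac13(e_0a^\top+ae_0^\top)+\tfrac5{18}aa^\top,\qquad\zeta^\star=-(e_0+a/3)^\top.$$
Assumption 2.1 holds with $\kappa=4$ and $\chi=0$, and $d_\varepsilon=k+1$.

*Step 2: an accurate gain reveals $a$.* A finite cost requires $x=1-\zeta_0>0$. Let $\varphi$ be the convolution of $e^{-t}$ and $e^{-xt}$ on $\mathbb R_+$. In (2.3), coordinate $0$ of $\hat M$ contributes $(x-2)^2/(2x)$. Coordinate $i\ge1$ contributes
$$\mu\,\big\|(\zeta_i+a_i/3)e^{-t}+b_i\varphi\big\|_{L^2}^2$$
for some number $b_i$.

We have $\langle e^{-t},\varphi\rangle=1/(2(1+x))$ and $\|\varphi\|_{L^2}^2=1/(2x(1+x))$. Minimizing over each $b_i$ gives
$$J(\Theta)-J(\Theta^\star)\ge\frac{(x-2)^2}{2x}+\frac{\mu\,|\zeta'+a/3|^2}{2(1+x)}.$$
An $\varepsilon$-optimal gain therefore has $x\le4$ and
$$|3\zeta'+a|^2\le1/2. \tag{D.1}$$

Associate with each gain the direction $u=\zeta'/|\zeta'|$, using a fixed unit vector if $\zeta'=0$. Call the gain *aligned* if $|a\cdot u|>1/2$. By (D.1), every $\varepsilon$-optimal gain is aligned.

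*Step 3: information in one query.* The returned cost is the sum of two independent terms. One depends on the deviations from the empirical means, and its law does not involve $a$. The other depends on the path $(z_l)$ and on the averaged action noises.

The process $z'$ is uncontrolled, and $\mathbb E[z_l'(z_l')^\top]\le\frac43(1+1/N)\mu I$ for $h\le1$. The vector $a$ enters only through the increment $h\,a\cdot z_l'$ of $z^0$, whose Brownian increment has variance $h(1+1/N)$. For any two unit vectors $a,\tilde a$, the laws of the answer to an $n$-step query thus satisfy
$$\mathrm{KL}\le\tfrac23n\mu|a-\tilde a|^2\le3n\mu. \tag{D.2}$$
Condition (D.1) cannot hold for both $a$ and $-a$. The chain rule and Pinsker's inequality give $\mathcal B\ge1/(6\mu)$. This proves (i) for $k<200$. Assume from now on that $k\ge200$.

Rotating $z'$ about $u$ leaves the cost unchanged. So the law of the answer depends on $a$ only through $t=a\cdot u$. Denote it by $\mathsf P_t$. Apply (D.2) to the vectors $tu+\sqrt{1-t^2}\,u^\perp$, where $u^\perp$ is a fixed unit vector orthogonal to $u$. This gives
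$$\mathrm{KL}(\mathsf P_t\,\|\,\mathsf P_{t'})\le n\mu(t-t')^2\qquad\text{for }|t|,|t'|\le\tfrac12. \tag{D.3}$$

*Step 4: a modified simulator.* Let $a$ be uniform, and consider the simulator that clips $t$ to $[-\frac12,\frac12]$ before answering. Let $\mathsf T$ be the transcript, including the learner's random seed. Let $\mathsf Q_a$ be its law given $a$.

Let $a^{(i)}$ be $a$ with coordinate $i$ flipped. This flip changes $t$ by $2|u_i|/\sqrt k$. The coordinates of $a$ are independent, so (D.3) and the chain rule bound the mutual information:
$$
I(a;\mathsf T)\le\sum_iI(a_i;\mathsf T\mid a_{-i})\le\frac12\sum_i\mathbb E\,\mathrm{KL}(\mathsf Q_a\,\|\,\mathsf Q_{a^{(i)}})\le\frac{2\mu\mathcal B}k. \tag{D.4}
$$

Let $\mathcal A$ be the event that the output is aligned, or that the aligned queries contain more than $1/(24\mu)$ steps in total. Under the true simulator, $\mathcal A$ has probability at least $3/4$.

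For fixed $a$, stop the interaction just before the answer to the query that crosses this threshold. The stopped transcript determines $\mathcal A$. The two simulators differ only on aligned queries. By (D.2), the divergence between the stopped transcripts is at most $1/8$. Pinsker's inequality gives $\mathsf Q_a(\mathcal A)\ge1/2$.

*Step 5: conclusion.* Suppose that $\mathcal B\le k^2/(500\mu)$. Draw $k^2$ independent uniform indices in $\{1,\dots,\mathcal B\}$. List the directions in use at those time steps, ignoring unused indices, and add the direction of the output.

If the threshold was crossed, the list misses all aligned queries with probability at most $e^{-500/24}$. So under the modified simulator, the list contains an aligned direction with probability at least $1/4$.

If $a$ were independent of the list, Hoeffding's inequality would bound this probability by $2(k^2+1)e^{-k/8}\le e^{-k/16}$. The data processing inequality [6], applied to the indicator of this event, and (D.4) give
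$$\frac14\le\frac{16}k\Big(\frac{2\mu\mathcal B}k+\log2\Big)\le\frac{32}{500}+\frac{16\log2}{200}<\frac18 .$$
This is a contradiction. Hence $\mathcal B>k^2/(500\mu)$, which proves (i). ∎

### D.2 Multiplicative common noise

*Step 1: the models.* Let $\beta=1/\chi$, $v=15/32$, $k=\lfloor\chi\log(1/\varepsilon)/6\rfloor$ and $d=k+1$. For $a=\pm1$, take $X_0=e_1$, $\gamma=0$, $\gamma_0=e_0$, $Q=\hat Q=(2+\beta)I$, and
$$B=\hat B=-\tfrac12I+v\sum_{1\le i<k}e_{i+1}e_i^\top+a\,e_0e_k^\top,\qquad F_{0,1}=\hat F_{0,1}=\tfrac14\operatorname{diag}(0,I_k).$$
There is no other noise. In the mean-field limit $Y\equiv0$.

Since $-1+2v+\frac1{16}=0$, the function $\mathbb E|Z_t'|^2$ is nonincreasing. Without control and additive noise, we also have $\frac d{dt}(Z^0)^2\le-\frac12(Z^0)^2+2(Z^k)^2$. So the zero gain is stabilizing, with cost matrix at most $5\chi Q$.

For a mean-square stabilizable system with positive definite costs, the Riccati equation has a positive definite solution, which is the matrix of the optimal cost [5, 7]. Hence $0<K=\Lambda\le5\chi Q$, and Assumption 2.1 holds with $\kappa=15\chi$ and the given $\chi$.

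Row $0$ of the Riccati equation gives
$$\Lambda_{00}=1,\qquad\Lambda_{0k}=\frac a{2+\beta},\qquad\Lambda_{0i}=\frac{v\,\Lambda_{0,i+1}}{2+\beta}\quad(1\le i<k). \tag{D.5}$$

*Step 2: no gain is $\varepsilon$-optimal for both signs.* Let $\|\cdot\|_\beta$ be the norm of $L^2(e^{-\beta t}dt\otimes\mathbb P)$. For $i\ge1$,
$$Z_t^i=\exp\Big(\tfrac14\tilde W^{0,1}_t-\tfrac t{32}-\tfrac t2\Big)\frac{(vt)^{i-1}}{(i-1)!}\ge0 .$$
Therefore
$$\|Z^k\|_\beta^2=\binom{2k-2}{k-1}\frac{v^{2k-2}}{(2v+\beta)^{2k-1}}\ge\frac{e^{-3\beta k}}{4k}\ge\frac{\sqrt\varepsilon}{4k}.$$

The two models have the same optimal value, by the symmetry $z^0\mapsto-z^0$. For fixed $\zeta_0$, the cost is a constant plus a nonnegative quadratic form in $(a,\zeta')$. If $\zeta$ is $\varepsilon$-optimal for both signs, averaging over $a$ shows that $(\zeta_0,0)$ is $\varepsilon$-optimal for $a=1$.

Under this gain, split $Z^0$ into the response to $W^0$ and the response $\tilde Z$ to $Z^k$. The first is centered and independent of $Z'$. By (2.3),
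$$\frac{(\zeta_0+1)^2}{\beta(1+\beta-2\zeta_0)}+\Big\|(\zeta_0+1)\tilde Z+\sum_{i\ge1}\Lambda_{0i}Z^i\Big\|_\beta^2\le\varepsilon .$$
For small $\varepsilon$, the first term forces $|\zeta_0+1|\le1/6$. Young's convolution inequality then gives $\|\tilde Z\|_\beta\le\|Z^k\|_\beta$. By (D.5), the sum is at least $Z^k/3$ pointwise. So the second term is at least $\sqrt\varepsilon/(144k)$, which exceeds $\varepsilon$ for small $\varepsilon$. This is a contradiction.

*Step 3: the sign is hard to observe.* In the simulator, $z'$ does not depend on $a$, on the gain or on $N$. With $g_l$ standard Gaussian,
$$z_{l+1}^i=\big(1-\tfrac h2+\tfrac{\sqrt h}4g_l\big)z_l^i+hv\,z_l^{i-1}\mathbf 1_{i\ge2}.$$
For $y\ge1/2$, the inequality $(x-y)^+\le27(x^+)^4/(256y^3)$ gives $\mathbb E|y+\sigma g_l|\le y+3\sigma^4$. Thus, for all $h\le1$,
$$\mathbb E\big|1-\tfrac h2+\tfrac{\sqrt h}4g_l\big|\le1-\tfrac{31}{64}h .$$
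Since $v=30/64$, induction on $l$ gives $\mathbb E|z_l^i|\le(30/31)^{i-1}$.

The sign $a$ enters only through the increment $a\,h\,z_l^k$ of $z^0$, which also receives an independent Gaussian increment of variance $h$. Given the past, the two transition laws are within $\sqrt h\,|z_l^k|$ in total variation. Coupling step by step, the full transcripts, including all states, are within $\mathcal B\,(30/31)^{k-1}$ in total variation.

By Step 2, success on both models requires this distance to be at least $1/2$. Since $\frac16\log\frac{31}{30}>\frac1{200}$, we obtain
$$\mathcal B\ge\tfrac12(31/30)^{k-1}\ge\varepsilon^{-\chi/200}$$
for all small $\varepsilon$. ∎
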